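# Combining Expert Advice with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prior on expert sequences is specified by a hidden Markov model (HMM), the size of the HMM determines the cost of the forward algorithm. We ask how small an HMM can be if it must satisfy a given loss bound. With $W$ states per expert per round, we show that the minimax regret with respect to the best fixed share algorithm is asymptotically $\frac12\ln n+\pi^2n/(12W^2)$. The lower bound holds for all HMMs. The constant is attained by a grid of switching rates that shifts over time, and by no fixed grid. If the sample size is unknown, the loss bound of universal share can be achieved with $O(\sqrt t(\ln t)^{1/2+\varepsilon})$ states in round $t$, but not with $O(\sqrt t)$. Finally, $\Theta(\ln\ln n)$ states per expert are necessary and sufficient to come within a constant factor of the optimally tuned tracking bound, so no HMM of linear size does so.

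## 1 Introduction

A forecaster who consults several experts will often find that the best of them changes from time to time. How often this happens is rarely known beforehand. The forecaster can guess the rate of change, and pay for a wrong guess in accuracy, or learn it, and pay in computation. We study the exchange rate between these two costs.

We work in the framework of Koolen and De Rooij [9, 10]. There is a set $\Xi$ of $k\ge2$ experts, and expert $\xi$ predicts outcome $x_t$ with probability $P_\xi(x_t|x^{t-1})$. A prior $p$ on sequences of experts combines these predictions into
$$P_p(x^n)=\sum_{\xi^n}p(\xi^n)\prod_{t=1}^nP_{\xi_t}(x_t|x^{t-1}),$$
which incurs loss $-\ln P_p(x^n)$. If $p$ is given by an HMM, the forward algorithm computes the predictions in time proportional to the size of that HMM.

Koolen and De Rooij catalogue many such HMMs, each with a size and a loss bound. Fixed share and the switch distribution have linear size, while universal share and the run-length model have quadratic size. Other trade-offs have been obtained by pruning transition diagrams, see [6]. All these results are constructions, and they leave open whether some other HMM might give the same guarantee with far fewer states. Lower bounds for finite-memory predictors [12, 13] do not decide this. Such a predictor occupies one state at a time, whereas the forward algorithm keeps a real weight for every state.

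### Overview

We prove lower bounds for arbitrary HMMs, together with constructions that meet them. The table lists the results in terms of the *width*, the number of states per expert per round. The constant $\lambda$ equals $\pi$ if all switching rates are allowed.

| Guarantee | Least width |
|---|---|
| Constant times the tuned fixed share bound | $\Theta(\ln\ln n)$ |
| That bound plus $\gamma$ per block, $C\le\gamma\le\ln n$ | $\Theta((\ln n)/\gamma)$ |
| Regret $\frac12\ln n+r$ to the best rate, $1\ll r\ll n$ | $(1+o(1))\,\lambda\sqrt{n/(12r)}$ |
| Regret $\frac12\ln n+O(1)$, $n$ known | $\Theta(\sqrt n)$ |
| Regret $\frac12\ln n+O(1)$ for all $n$ | $\omega(\sqrt t)$ and $O(\sqrt t(\ln t)^{1/2+\varepsilon})$ in round $t$ |

Section 2 gives the definitions. Section 3 states the main theorem and describes the optimal HMM, and Section 4 proves the lower bound. Section 5 treats unknown sample size, and Section 6 treats HMMs of nearly linear size. The lower bounds concern HMM priors, not arbitrary prediction algorithms.

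## 2 Expert HMMs and Their Width

**HMMs.** We use the unfolded deterministic HMMs of [9]. After eliminating the silent states, such an HMM is a Markov chain $q_1,q_2,\ldots$ with $q_t$ in a finite set $Q_t$. Every state is labelled with an expert, and $p$ is the distribution of the labels. The transition probabilities are arbitrary and may depend on $t$. Except in Section 5 they may also depend on $n$. The *width* is
$$\frac1{nk}\sum_{t=1}^n|Q_t|.$$
Our lower bounds thus charge nothing for silent states or transitions. Our constructions use $O(k)$ transitions per state on average.

**Fixed Share.** Let $z_t=1$ if $\xi_{t+1}\ne\xi_t$, and $z_t=0$ otherwise. Under the fixed share prior $p_\alpha$, the first expert is uniform, the $z_t$ are independent Bernoulli($\alpha$) bits, and each switch leads to a uniformly chosen other expert. We write $B_\alpha$ for the distribution of the bits.

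The rate ranges over $[0,A]$. Herbster and Warmuth's algorithm [7] has $A=1$. The version in [9], which may switch to the same expert, has $A=1-1/k$. We cover both. Throughout, $k$ is fixed and constants may depend on it.

**Regret.** For any two priors, $P_{p'}(x^n)/P_p(x^n)\le\max_{\xi^n}p'(\xi^n)/p(\xi^n)$. The bound is attained when the outcomes are the names of the experts and each expert is certain of her own name. The worst-case regret to the best switching rate is therefore
$$R_n(p)=\max_{\xi^n}\max_{\alpha\le A}\ln\frac{p_\alpha(\xi^n)}{p(\xi^n)}.$$
Let $R(n,W)$ be its infimum over HMMs of width at most $W$.

**Angles.** We also index rates by the *angle* $\varphi\in[0,\pi]$ with $\alpha=\sin^2(\varphi/2)$, and write $p_\varphi$ and $B_\varphi$. In this parametrisation the Fisher information is $1$. The rates $[0,A]$ correspond to the angles $[0,\lambda]$, where $\lambda=2\arcsin\sqrt A$.

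Let $\theta=\ln(\alpha/(1-\alpha))$. For $0<a\le\varphi\le b<\pi$, *rounding* $\varphi$ to $\{a,b\}$ means drawing $\tilde\varphi\in\{a,b\}$ so that $E\,\theta(\tilde\varphi)=\theta(\varphi)$.

**Lemma 1.** *Let $\kappa$ be the ratio of the largest to the smallest value of $\sin$ on $[a,b]$. For both $z=0$ and $z=1$,*
$$E\ln\frac{B_\varphi(z)}{B_{\tilde\varphi}(z)}\le\frac{\kappa^2}2(\varphi-a)(b-\varphi).$$

*Proof.* We have $\ln B_\varphi(z)=\theta z-\psi(\theta)$ with $\psi(\theta)=\ln(1+e^\theta)$. So the left side is the error of linear interpolation of $\psi$. It equals $\frac12\psi''(\theta^*)(\theta(\varphi)-\theta(a))(\theta(b)-\theta(\varphi))$ for some intermediate $\theta^*$. Now use $\psi''=\frac14\sin^2\varphi$ and $d\theta/d\varphi=2/\sin\varphi$. ∎

## 3 Learning the Switching Rate

Universal share, due to Volf and Willems [16] and Bousquet [1], has regret $\frac12\ln n+O(1)$ and width $\Theta(n)$. Monteleoni and Jaakkola [14] obtain the same regret with width $O(\sqrt n)$ by mixing over an optimised grid of rates. De Rooij and Van Erven [4] give an explicit grid. The following theorem determines the trade-off over all HMMs.

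**Theorem 2.** *For every $\varepsilon>0$ there are $W_0$ and $C$ such that for all $n$ and all $W\ge W_0$,*
$$\left|R(n,W)-\frac12\ln n-\frac{\lambda^2n}{12W^2}\right|\le\frac{\varepsilon n}{W^2}+C.$$

No fixed grid attains the constant $1/12$. Any $W$ angles leave a gap of length at least $(1-o(1))\lambda/W$ in the interior of $[0,\lambda]$. A sequence whose switching frequency lies in the middle of this gap forces regret at least $(1-o(1))\lambda^2n/(8W^2)$. Hence, for $1\ll W\ll\sqrt{n/\ln n}$, the best HMM removes at least a third of the regret of the best fixed grid.

### 3.1 The Shifting Grid HMM

We move the grid so that no rate stays in the middle of a gap. The idea is familiar from dithering, and the resulting error is the one studied in dual quantisation [15].

We may assume $W_0\le W\le\sqrt n$, since unused states do no harm and bounded $n$ is covered by $C$. Put $\Delta=\lambda/(W-20\sqrt W)$. Divide the $n-1$ transitions into $K$ phases of nearly equal length, numbered $i=0,\ldots,K-1$. The HMM consists of *bands*, each a copy of fixed share with $k$ states per round.

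- For every integer $j\ge\lfloor\sqrt W\rfloor-1$ with $(j-1)\Delta\le\min\{\lambda,\pi-\sqrt W\Delta\}$ there is a *moving band*, which uses angle $(j+i/K)\Delta$ in phase $i$. Between phases the process goes from band $j$ to a uniformly chosen existing band among $j-2,\ldots,j+1$.
- There are *fixed bands* at the positive multiples of $\Delta/5$ up to $(\sqrt W+1)\Delta$, and at their reflections about $\pi/2$.

For large $W$ there are at most $W$ bands. The initial band is uniform, which costs at most $\ln W\le\frac12\ln n$.

### 3.2 A Loss Bound

*Proof of the upper bound in Theorem 2.* Fix $\xi^n$, and let $\varphi\in[0,\lambda]$ maximise $p_\varphi(\xi^n)$.

Suppose first that $\varphi$ is within $\sqrt W\Delta$ of $0$ or $\pi$. For large $W$ it is then the angle of the empirical switching frequency. For $\varphi\le a\le\pi/2$, bounding Kullback–Leibler divergence by $\chi^2$ divergence gives $D(B_\varphi\|B_a)\le2(a-\varphi)^2$ per bit, and symmetrically near $\pi$. So some fixed band has regret at most $2n\Delta^2/25\le n\Delta^2/12$.

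Otherwise, in phase $i$ the angle $\varphi$ lies between two moving bands, at distances $u_i\Delta$ and $(1-u_i)\Delta$. Here $u_i$ is the fractional part of $\varphi/\Delta-i/K$. By Lemma 1, the better of these bands has average regret at most $\frac12\kappa^2\Delta^2u_i(1-u_i)$ per round of the phase, where $\kappa=1+O(W^{-1/2})$.

The index of the lower band decreases by $0$ or $1$ between phases, so following the better bands costs at most $K\ln4$. Also $\frac1K\sum_iu_i(1-u_i)\le\frac16+\frac1K$. The regret is therefore at most
$$\ln W+K\ln4+\tfrac12\kappa^2\Delta^2(n+K)\left(\tfrac16+\tfrac1K\right).$$
Take $K$ and then $W_0$ large. ∎

## 4 A Matching Lower Bound

The states of a general HMM need not represent rates. They may count switches, or encode promises about the future. We show that this does not help. Only boundedly many states per round can be devoted to a typical small range of rates, and so few states cannot count. The number of future switches is then at least as dispersed as under a Bernoulli distribution. This lets us assign a rate to each state after all.

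A *bit chain* of length $L$ consists of states $q_0,\ldots,q_L$, taken from finite *layers* $0,\ldots,L$, and bits $z_1,\ldots,z_L$, such that $(z_u,q_u)$ depends on the past only through $q_{u-1}$. We write $\mu_q$ for its distribution given $q_0=q$. An HMM watched from any round onwards is a bit chain, with the switch indicators as bits.

### 4.1 Narrow HMMs Cannot Count

A *read-once branching program* of width $w$ is a deterministic automaton with at most $w$ states that reads $r$ bits in order, with transitions that may depend on the position. The inability of narrow programs to count is studied under the name of the coin problem [2]. We use the following case of the Fourier bound of Chattopadhyay, Hatami, Reingold and Tal [3], also stated in [5, Theorem 3.2]. If such a program computes $f:\{0,1\}^r\to\{0,1\}$, where $r\ge2$, then for uniform bits $s$,
$$\sum_{u=1}^r\big|E[(2s_u-1)f(s)]\big|\le C_w(\ln r)^w.\tag{1}$$
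The state of a bit chain may be correlated with future bits, so (1) does not apply to it directly.

**Lemma 3.** *For all $w\ge1$ and $\eta>0$ there are $\ell$ and $\delta>0$ with the following property. Suppose that the bits of a chain of length $\ell$ are within total variation distance $\delta$ of $B_\alpha$, and that at most $b$ of the layers $1,\ldots,\ell$ have more than $w$ states. Then $X=\sum_u(z_u-\alpha)$ satisfies*
$$E\big[E[X|q_0,q_\ell]^2\big]\le\eta\ell+b.$$

*Proof.* First consider a chain of length $r$ in which every layer has at most $w$ states and the bits have distribution exactly $B_\alpha$. We claim that
$$E\big[E[X|q_r]^2\big]=\sum_q\frac{E[X;\,q_r=q]^2}{\Pr(q_r=q)}\le C'_wr^{3/4}.\tag{2}$$
We may assume $r\ge2$ and, by symmetry, $0<\alpha\le\frac12$.

Let $\mathcal C_u$ be the set of distributions on layer $u$ from which the remaining bits have distribution $B_\alpha$. It is the intersection of a simplex with an affine space. Each of its vertices is determined by its support, so there are at most $2^w$ vertices.

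The Bayesian update on observing $z_{u+1}=z$ maps $\mathcal C_u$ into $\mathcal C_{u+1}$. On $\mathcal C_u$ this update is linear, because its normalising constant is always $B_\alpha(z)$. Write the initial distribution, and the update of each vertex, as convex combinations of vertices. Using the coefficients as transition probabilities gives a randomised branching program whose states are vertices. By linearity, its expected state given $z^u$ is the posterior of $q_u$. The vertices of $\mathcal C_r$ are the point masses, so the final state of the program has the same joint distribution with $z^r$ as $q_r$.

Now generate $z_u=s_uc_u$ from independent uniform bits $s_u$ and Bernoulli($2\alpha$) bits $c_u$. Then $E[2s_u-1|z^r]=(z_u-\alpha)/(1-\alpha)$. Conditioning on the $c_u$ and on the program's randomness, (1) gives
$$|E[X;\,q_r=q]|=O\big((\ln r)^{2^w}\big).$$
This bounds the terms of (2) with $\Pr(q_r=q)\ge r^{-1/2}$. By Cauchy–Schwarz and $EX^4\le r^2$, every other term is at most $(EX^4\Pr(q_r=q))^{1/2}\le r^{3/4}$. This proves (2).

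For fixed $w$ and $r$, the pairs consisting of a rate and a chain form a compact set. The sum in (2) is continuous on this set, since $|X|\le r$. Hence (2) holds with $1$ added to its right side whenever the bits are sufficiently close to $B_\alpha$, uniformly in $\alpha$.

In the general case, let $u_0<\dots<u_r$ be the layers among $1,\ldots,\ell$ with at most $w$ states. Put $X'=\sum_{i=1}^r(z_{u_i}-\alpha)$, or $X'=0$ if there are fewer than two such layers. The pairs $(q_{u_0},q_{u_i})$ and the bits $z_{u_i}$ form a bit chain with at most $w^2$ states per layer. For small $\delta$, the Markov property and Jensen's inequality give
$$E\big[E[X'|q_0,q_\ell]^2\big]\le E\big[E[X'|q_{u_0},q_{u_r}]^2\big]\le C'_{w^2}\ell^{3/4}+1.$$
The difference $X-X'$ has at most $b+1$ terms, so $E(X-X')^2\le(b+1)/4+\delta\ell^2$. The lemma follows from $(x+y)^2\le2x^2+2y^2$ by taking $\ell$ large and then $\delta$ small. ∎

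We next show that the bit count of a narrow chain contains a Gaussian component of full variance. Let $\mathcal N$ be the standard normal distribution.

**Lemma 4.** *Fix $w\ge1$, $\eta>0$ and a compact set of rates in $(0,1)$. The following holds for all large $L$ and all $\alpha$ in that set. Consider a bit chain of length $L$ with at most $L$ states in layer $0$ and at most $wL$ states in the other layers together. Let $H$ be a subset of the last layer, and put*
$$\sigma^2=\alpha(1-\alpha),\qquad S=\frac1{\sigma\sqrt L}\sum_{u=1}^L(z_u-\alpha).$$
*Then there are a set $T\subseteq\{0,1\}^L$ with $B_\alpha(T)\ge1-\eta$, and measures $\nu_q$ on $\mathbb R$ of mass at most $1$, such that for every initial state $q$ and every interval $J$,*
$$\mu_q(S\in J,\,T,\,q_L\in H)-\eta\;\le\;(\mathcal N*\nu_q)(J)\;\le\;\mu_q(S\in J,\,q_L\in H)+\eta.$$

*Proof.* Let $\beta>0$ be small, and take $\ell,\delta$ from Lemma 3 with parameters $w/\beta^2$ and $\beta^2$. At most $\beta^2L$ of the layers $1,\ldots,L$ have more than $w/\beta^2$ states.

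Cut the chain into pieces of length $\ell$ and at most one shorter piece. Let $X_i$ be the sum of $z_u-\alpha$ over piece $i$, and let $\mathcal F$ be generated by the states at the ends of the pieces. Given $\mathcal F$, the $X_i$ are independent. Their conditional means $m_i$ and variances $s_i^2$ depend only on the two end states of piece $i$.

Let $T$ be the set of bit sequences such that
$$\Big|\sum_iX_i^2-\sigma^2L\Big|\le\beta L\qquad\text{and}\qquad\mu_q(z^L)\le L^2B_\alpha(z^L)\ \text{ for all initial }q.$$
The inequalities of Chebyshev and Markov give $B_\alpha(T)=1-o(1)$.

Fix $q$ and work under $\mu_q$. Call a piece *unusual* if the distribution of its bits, given the earlier bits, is farther than $\delta$ from $B_\alpha$. The Bhattacharyya coefficient of these two distributions is then at most $\sqrt{1-\delta^2}\le e^{-\delta^2/2}$. Conditioning successively, the number $U$ of unusual pieces satisfies
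$$E\Big[\sqrt{B_\alpha(z^L)/\mu_q(z^L)}\;e^{\delta^2U/2}\Big]\le1.$$
Hence $\mu_q(T,\,U>\sqrt L)\le Le^{-\delta^2\sqrt L/2}=o(1)$.

Apply Lemma 3 to each remaining piece of length $\ell$, conditionally on the earlier bits. The sum of $m_i^2$ over these pieces has expectation at most $2\beta^2L$. It therefore exceeds $\beta L$ with probability at most $2\beta$. Every other piece has $m_i^2\le\ell^2$.

Given $\mathcal F$, the sum $\sum X_i^2$ has mean $\sum(m_i^2+s_i^2)$ and variance at most $\ell^4L$. Consequently, outside an event of probability $2\beta+o(1)$, the event $T$ implies
$$G=\Big\{\big|\textstyle\sum_is_i^2-\sigma^2L\big|\le3\beta L\Big\}\in\mathcal F.$$
On $G$, the Berry–Esseen theorem shows that the distribution function of $S$ given $\mathcal F$ is uniformly within $O(\beta)+o(1)$ of that of a normal variable with mean $E[S|\mathcal F]$ and variance $1$. Let $\nu_q$ be the distribution of $E[S|\mathcal F]$ restricted to $G\cap\{q_L\in H\}$, and take $\beta$ small enough. ∎

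The density of $\mathcal N*\nu$ is $f/\sqrt{2\pi}$, where $f(y)=\int e^{-(y-x)^2/2}\nu(dx)$. The mode of $f$ will serve as the rate of a state.

**Lemma 5.** *Let $\nu$ have mass at most $1$, and let $a$ maximise $f$. Then $f''\ge-1$. If $0<d\le\frac1{10}$ and $|y-a|\ge d$, then $f(y)\le\exp(-d^2/2+8d^4)$.*

*Proof.* Differentiating twice and using $ue^{-u/2}\le2(1-e^{-u/2})$ gives $-1\le f''\le2-3f$. We may assume $f(y)>1-d^2/2$. Every $x$ is at distance at least $|y-a|/2$ from $y$ or from $a$, so
$$2-d^2<f(y)+f(a)\le1+e^{-(y-a)^2/8}.$$
Thus $|y-a|\le3d$. Since $f'(a)=0$, between $a$ and $y$ we have $f\ge1-5d^2$, and hence $f''\le-1+15d^2$. It follows that $f(y)\le1-(1-15d^2)d^2/2$. ∎

### 4.2 A Single Block

Define the *gain* of an angle against a bit chain as
$$g(\varphi)=\max_E\ \ln\frac{B_\varphi(E)}{\max_q\mu_q(E)}\ \ge0,$$
where $E$ ranges over nonempty sets of bit sequences and $q$ over layer $0$. Fix a small $\varepsilon>0$ and put
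$$I=[\varepsilon\lambda,(1-\varepsilon)\lambda],\qquad L=\Big\lfloor\frac{\varepsilon^4W^2}{4\lambda^2}\Big\rfloor,\qquad L'=\lceil\varepsilon L\rceil.$$

**Proposition 6.** *Let $W$ be large in terms of $\varepsilon$. Consider a bit chain of length $L+L'$ with $V\le W/\varepsilon$ states in layer $0$ and at most $kWL/\varepsilon$ states in layers $1,\ldots,L$ together. The average of $g$ over $I$ is at least*
$$(1-O(\varepsilon))\frac{\lambda^2L}{12(V+\varepsilon W)^2}.$$

*Proof.* We choose $h$ small in terms of $\varepsilon$, then $\eta$ small in terms of both, and finally $W$ large.

Divide $I$ into *cells* of length $M/\sqrt L$, where $M=6/\varepsilon$, discarding the remainder. For fixed $\varepsilon$ there are $\Theta(W)$ cells. In a cell with central angle $\varphi_0$ and central rate $\alpha$, use the coordinate $x=(\varphi-\varphi_0)\sqrt L$, and define $S$ as in Lemma 4.

*Most cells have few states.* Put $K=\sqrt{2/\eta}$. Say that $L'$ consecutive bits *fit* a cell if their sum is within $K\sqrt L$ of $\alpha L'$. A state in layers $1,\ldots,L$ is *local* to the cell if the $L'$ bits following it fit with probability greater than $\eta$.

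The central rates are $\Omega(L^{-1/2})$ apart. So any string fits boundedly many cells, and any state is local to boundedly many cells, with bounds independent of $W$. By Markov's inequality, all but a fraction $\varepsilon$ of the cells have at most $wL$ local states, with $w$ independent of $W$. Discard the other cells.

*A test for each point.* Fix a remaining cell. Let $T_0$ be the event that every window of $L'$ bits fits it. Kolmogorov's inequality gives $B_\alpha(T_0)\ge1-\eta$. By the Markov property at the first nonlocal state, under any $\mu_q$ the probability that $T_0$ holds and a nonlocal state is visited is at most $\eta$.

In layers $1,\ldots,L$, redirect all transitions into nonlocal states to a new absorbing state. Apply Lemma 4 to this chain, with $H$ the local states of layer $L$. We obtain $T$ and $\nu_q$ such that, for the original chain,
$$\mu_q(S\in J,\,T,\,T_0)-2\eta\le(\mathcal N*\nu_q)(J)\le\mu_q(S\in J)+\eta.\tag{3}$$
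Let $f_q$ and $a_q$ be the function and the maximiser associated with $\nu_q$ in Lemma 5.

For $\varphi$ in the cell, the distribution function of $S$ under $B_\varphi$ is uniformly within $o(1)$ of the normal one with mean $x$ and variance $1$. The likelihood ratio $B_\varphi/B_\alpha$ on $L+L'$ bits has second moment $(1+O(1/L))^{L+L'}$ under $B_\alpha$, which is bounded in terms of $\varepsilon$. By Cauchy–Schwarz, $B_\varphi(T\cap T_0)\ge1-C_\varepsilon\sqrt\eta$.

Use the event $E=\{|S-y|\le h\}\cap T\cap T_0$ in the definition of $g$. Both $f_q$ and $e^{-y^2/2}$ are $1$-Lipschitz, so for small $\eta$ and large $W$ we get, whenever $|y-x|\le1$,
$$g(\varphi)\ge\ln\frac{e^{-(y-x)^2/2}-2h}{\max_qf_q(y)+2h}.\tag{4}$$

*Each initial state marks at most one cell.* Say that $q$ *marks* the cell at $a_q$ if $f_q(a_q)\ge0.99$ and $|a_q|\le M/2-2$. In that case (3) and $f_q''\ge-1$ give
$$\mu_q(|S|\le M/2-1)\ge\frac1{\sqrt{2\pi}}\int_{-1}^1\Big(0.99-\frac{u^2}2\Big)du-\eta>\frac12.$$
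For large $L$, the events on the left are disjoint for different cells. So there are at most $V$ marks in all.

*Summing over the gaps.* In each remaining cell, cut the interval $|x|\le M/2-3$ into $\lceil M/\varepsilon\rceil$ equal parts. Altogether there are at most $2\lambda\sqrt L/\varepsilon\le\varepsilon W$ parts. Cut these again at the marks. We obtain at most $V+\varepsilon W$ *gaps*, each of length at most $\varepsilon$, with total length $\Lambda=(1-O(\varepsilon))\lambda\sqrt L$.

Consider a gap with midpoint $y$ and length $2d$. Every $q$ has either $f_q\le0.99$ or $|a_q-y|\ge d$. By Lemma 5 and (4), throughout the gap
$$g\ge\tfrac12d^2-8d^4-\tfrac12(x-y)^2-O(h).$$
The integral of this bound over the gap is $\frac1{12}(2d)^3(1-24d^2)-O(hd)$. By Hölder's inequality, $\sum(2d)^3\ge\Lambda^3/(V+\varepsilon W)^2$.

Since $g\ge0$ outside the gaps, division by $|I|\sqrt L$ gives the claimed bound minus $O(h)$. The claimed bound exceeds a positive constant that depends on $\varepsilon$ but not on $W$, so a small enough $h$ is absorbed. ∎

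### 4.3 Joining the Blocks

*Proof of the lower bound in Theorem 2.* Let $p$ have width at most $W$. We may assume that $n$ is large. We may also assume that $p$ has full support, since otherwise its regret is infinite. Put $N=L+2L'$ and $n_0=\lceil\varepsilon n\rceil$. For $t\le n-N$, let $g_{t,\xi}$ be the gain against the bit chain of length $L+L'$ that starts in the $V_{t,\xi}$ states of $Q_t$ labelled $\xi$.

Fix $\varphi\in I$ and a residue class modulo $N$. Generate $\xi^n$ sequentially from $p_\varphi$, with one change. After each round $t\in[n_0,n-N]$ in the class, draw the next $N$ experts conditionally on the event $E$ that attains $g_{t,\xi_t}(\varphi)$.

Given $\xi^t$, the prior $p$ predicts the next bits with a mixture of the $\mu_q$ with label $\xi_t$. By the log sum inequality, the block therefore contributes at least
$$\ln\frac{B_\varphi(E)}{p(E|\xi^t)}\ge g_{t,\xi_t}(\varphi)$$
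to the expectation of $\ln(p_\varphi/p)$.

The last $L'$ steps of a block are unconditioned, and fixed share mixes uniformly fast for $\varphi\in I$. So at the start of each block every expert has probability at least $(1-\varepsilon)/k$. The first $n_0$ rounds contribute the divergence $D_{n_0}(p_\varphi\|p)$ between the distributions of $\xi^{n_0}$. All other rounds outside the blocks contribute nonnegative amounts. Averaging over the residue classes,
$$R_n(p)\ge D_{n_0}(p_\varphi\|p)+\frac{1-\varepsilon}{kN}\sum_{t=n_0}^{n-N}\sum_\xi g_{t,\xi}(\varphi).\tag{5}$$

Now average over $\varphi\in I$. As usual, the first term becomes at least the mutual information between $\varphi$ and $\xi^{n_0}$. The switching frequency estimates $\alpha$ with mean square error $O(1/n_0)$. By the Gaussian bound on differential entropy, this information is at least $\frac12\ln n-C_\varepsilon$.

If $N>\varepsilon n$, then $n/W^2$ is bounded and we are done. Otherwise, by Markov's inequality, at least $(1-4\varepsilon)nk$ of the pairs $(t,\xi)$ in (5) meet the conditions of Proposition 6. Over these pairs $\sum(V_{t,\xi}+\varepsilon W)\le(1+\varepsilon)nkW$, so convexity gives
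$$\sum(V_{t,\xi}+\varepsilon W)^{-2}\ge(1-O(\varepsilon))\,nk/W^2.$$
Since $L/N=1-O(\varepsilon)$, the second term of (5) averages to at least $(1-O(\varepsilon))\lambda^2n/(12W^2)$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 Unknown Sample Size

Universal share satisfies its loss bound at every sample size. Koolen and De Rooij [9, Section 6.1.1] conjecture that the bound survives when its states are merged into roughly $\sqrt n$ groups. De Rooij and Van Erven [4] refine a grid online. Their algorithm takes time $O(n^{3/2}\ln n)$ and has regret $\frac12(\log_23)\ln n+O(\ln\ln n)$.

We improve both of their bounds. We also show that the conjectured number of states is right up to a small logarithmic factor, but not up to a constant.

**Theorem 7.**

1. *Let $W_t\ge1$ be nondecreasing with $\sum_tW_t^{-2}<\infty$. There is an HMM with $|Q_t|\le kW_t$ and $R_n(p)\le\frac12\ln n+O(1)$ for all $n$.*
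2. *Every HMM with $R_n(p)\le\frac12\ln n+O(1)$ for all $n$ has $|Q_t|/\sqrt t\to\infty$.*

*Proof of part 1.* Let $N_t$ be the largest power of two not exceeding $W_t+1$, and let $G_t=\{j\pi/N_t:0<j<N_t\}$. To round an angle to $G_t$, first clip it to the range of $G_t$ and then round it to its two neighbours.

Clipping costs at most $-\ln\cos^2(\pi/(2N_t))$ on either bit, and Lemma 1 applies with $\kappa\le2$. The expected cost of rounding is therefore $O(W_t^{-2})$. The grids are nested, so rounding to $G_{t+1}$ and then to $G_t$ has the same distribution as rounding directly to $G_t$.

Draw $\varphi$ uniformly from $[0,\pi]$. Round it to $\varphi_n\in G_n$, round that to $\varphi_{n-1}\in G_{n-1}$, and so on. These distributions are consistent in $n$. The reversal of a Markov chain is a Markov chain, so they define a Markov chain $\varphi_1,\varphi_2,\ldots$.

The HMM has states $(\varphi_t,\xi_t)$, and in round $t$ it switches at the rate with angle $\varphi_t$. Jensen's inequality, applied conditionally on $\varphi$, gives
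$$p(\xi^n)\ge\exp\Big(-C\sum_tW_t^{-2}\Big)\,\frac1\pi\int_0^\pi p_\varphi(\xi^n)\,d\varphi.$$
The last factor is the Krichevsky–Trofimov mixture [11] on the switch indicators, whose regret is $\frac12\ln n+O(1)$. ∎

For part 2 we use an approximate form of the classical rank bound on the number of hidden states, see e.g. [8].

*Proof of part 2.* Let $p_*$ be the mixture of $p_\varphi$ with $\varphi$ uniform on $I=[\lambda/3,2\lambda/3]$. On $I$ the log likelihood is strongly concave in $\theta$, with modulus $\Omega(n)$. Hence
$$p_*(\xi^n)\le Cn^{-1/2}\max_{\varphi\in I}p_\varphi(\xi^n)\le C'p(\xi^n).$$
The nondecreasing sequence $D_n=D_n(p_*\|p)$ is thus bounded, and $D_{2t}-D_t\to0$. By Pinsker's inequality,
$$\tilde p(\xi^{2t})=p_*(\xi^t)\,p(\xi_{t+1},\ldots,\xi_{2t}|\xi^t)$$
is within total variation $o(1)$ of $p_*$. As a matrix indexed by the two halves of the sequence, $\tilde p$ has rank at most $|Q_t|$.

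Fix $h>0$. For each half, take the angle of its switching frequency, multiply it by $\sqrt t/h$ and round down. Call the results $Y$ and $Y'$. Under $p_\varphi$ they are independent. By the central limit theorem, uniformly over $\varphi\in I$, each has a distribution within total variation $o(1)$ of
$$\chi_i(x)=\mathcal N\big([ih-x,\,(i+1)h-x)\big),\qquad x=\varphi\sqrt t.$$

Restrict $i,j$ to the $N=|I|\sqrt t/h+O(1)$ integers with $ih,jh\in\sqrt t\,I$, and put
$$F_{ij}=|I|\sqrt t\;\tilde p(Y=i,Y'=j),\qquad G_{ij}=\int_{\mathbb R}\chi_i(x)\chi_j(x)\,dx.$$
Then $F$ has rank at most $|Q_t|$. Also $\sum_{ij}|F_{ij}-G_{ij}|=o(\sqrt t)$, because extending the integrals from $\sqrt t\,I$ to $\mathbb R$ adds only $O(1)$ in total.

The matrix $G$ is the Gram matrix of translates of $\chi_0$ by multiples of $h$. The Fourier transform of $\chi_0$ has modulus $e^{-\omega^2/2}|2\sin(h\omega/2)/\omega|$, which is positive on $[-\pi/h,\pi/h]$. By Plancherel's theorem, all eigenvalues of $G$ exceed some $c_h>0$ that does not depend on $t$.

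Let $\Pi$ be the orthogonal projection onto the kernel of $F$. Its entries lie in $[-1,1]$, so
$$c_h(N-|Q_t|)\le\operatorname{tr}(G\Pi)=\operatorname{tr}((G-F)\Pi)=o(\sqrt t).$$
Thus $\liminf|Q_t|/\sqrt t\ge|I|/h$, and $h$ was arbitrary. ∎

## 6 Nearly Linear Size

The switch distribution and the run-length model have a more modest goal: they compete with individual expert sequences. The worst-case overhead of $p$ with respect to $\xi^n$ is $-\ln p(\xi^n)$. In this section $A=1-1/k$, as in [9]. For a sequence with $m$ switches, the overhead of optimally tuned fixed share is
$$b(\xi^n)=-\ln\max_{\alpha\le A}p_\alpha(\xi^n)=\Theta\Big(1+m\ln\frac{2n}{m+1}\Big).$$
Taking infima over HMMs of width at most $W$, define the best ratio and the best excess per block by
$$\rho(n,W)=\inf_p\max_{\xi^n}\frac{-\ln p(\xi^n)}{b(\xi^n)},\qquad\gamma(n,W)=\inf_p\max_{\xi^n}\frac{-\ln p(\xi^n)-b(\xi^n)}{m+1}.$$

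**Theorem 8.**

1. *For each fixed integer $W\ge1$, $\rho(n,W)=\Theta((\ln n)^{1/W})$. For $W_n\ge1$, the ratio $\rho(n,W_n)$ is bounded if and only if $W_n=\Omega(\ln\ln n)$.*
2. *There is $c>0$ such that $\gamma(n,W)=\Theta((\ln n)/W)$, uniformly for $1\le W\le c\ln n$.*

The lower bounds follow from the next lemma, which says that widely separated rates need separate states.

**Lemma 9.** *Let $0<\varepsilon\le\frac12$, and let $n$ be large in terms of $\varepsilon$. Let $\alpha_j=e^{-x_j}$ with $1\le x_1<\dots<x_J\le\frac12\ln n$, and let $1\le g_1\le\dots\le g_J$. Suppose that*
$$D_n(p_{\alpha_j}\|p)\le g_jn\alpha_j\quad(j\ge1),\qquad x_j-\ln g_j\ge x_{j-1}+30g_{j-1}/\varepsilon^2\quad(j\ge2).$$
*Then any HMM for $p$ has width at least $(1-\varepsilon)J$.*

*Proof.* Put $\ell_j=\lceil4/(\varepsilon\alpha_j)\rceil$ and $\delta_j=\exp(-24g_j/\varepsilon^2)$. We ignore the last $\ell_J\le\varepsilon n/4$ rounds. Call a state *$j$-active* if, starting from it, the HMM switches within $\ell_j$ steps with probability at least $\delta_j$. A $j$-active state is also $(j+1)$-active. The *type* of a state is the least $j$, if any, for which it is $j$-active.

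Fix $j$. Draw $\xi^n$ from $p_{\alpha_j}$, and then draw the states from their conditional distribution in the HMM. The resulting distribution on runs has divergence at most $g_jn\alpha_j$ from that of the HMM. By the variational formula for divergence,
$$EZ\le g_jn\alpha_j+\ln E_{\rm HMM}\,e^Z\tag{6}$$
for every function $Z$ of the run. If $q_t$ does not have type $j$, then one of three things happens.

First, there may be no switch in the next $\ell_j$ steps. This has probability at most $e^{-4/\varepsilon}\le\varepsilon/4$.

Second, there may be such a switch although $q_t$ is not $j$-active. Let $U$ count these rounds in one residue class modulo $\ell_j$. The Markov property gives $E_{\rm HMM}\,\delta_j^{-U}\le2^{n/\ell_j}$. Apply (6) and sum over the classes. The expected number of these rounds is at most
$$\frac{n(g_j\alpha_j\ell_j+1)}{\ln(1/\delta_j)}\le\frac{\varepsilon n}4.$$

Third, if $j\ge2$, the state $q_t$ may be $(j-1)$-active. Let $U'$ count these rounds in one residue class modulo $\ell_{j-1}$. Since $1-(1-e^{-1})\delta\le e^{-\delta/2}$, the Markov property gives $E_{\rm HMM}\exp(\delta_{j-1}U'/2-m)\le1$. Apply (6), use $Em\le n\alpha_j$, and sum over the classes. The expected number of these rounds is at most
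$$\frac{4g_jn\alpha_j\ell_{j-1}}{\delta_{j-1}}\le\frac{20n}\varepsilon e^{-6/\varepsilon^2}\le\frac{\varepsilon n}4.$$

In expectation, the run therefore visits at least $(1-\varepsilon)n$ states of type $j$. Each state is visited with probability at most $1/k$, because $\xi_t$ is uniform. So there are at least $(1-\varepsilon)nk$ states of each type. ∎

*Proof of Theorem 8.* We start with the lower bounds. Suppose that $p$ attains ratio $\rho$, which is necessarily at least $1$. For $\alpha=e^{-x}$ with $1\le x\le\frac12\ln n$,
$$D_n(p_\alpha\|p)\le\rho\,E_\alpha[-\ln p_\alpha(\xi^n)]\le C\rho x\,n\alpha.$$
Take $x_j=r^{j-1}$ and $g_j=C\rho x_j$, where $r=C'\rho/\varepsilon^2$. For large $C'$ and $j\ge2$ we have $\ln g_j\le2\ln x_j\le x_j/2$, and the separation condition of Lemma 9 holds.

For integer $W$, the choice $J=W+1$, $\varepsilon=1/(W+2)$ has $(1-\varepsilon)J>W$. This forces $r^W>\frac12\ln n$. For general $W$, the choice $J=\lfloor2W\rfloor+1$, $\varepsilon=\frac12$ forces $r^{2W}>\frac12\ln n$. These are the two lower bounds of part 1.

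If $p$ attains excess $\gamma\ge0$, then $D_n(p_\alpha\|p)\le2\gamma n\alpha$. Take $\varepsilon=\frac12$, $J=\lfloor2W\rfloor+1$, $g_j=2\gamma+1$ and $x_j=1+121(2\gamma+1)(j-1)$. Lemma 9 forces $1+242(2\gamma+1)W>\frac12\ln n$, which gives the lower bound of part 2.

For the upper bounds we may take $W$ to be an integer. Mix $W$ copies of fixed share with rates $e^{-x_j}$, where $x_1<\dots<x_W=\ln(2n)$, and give copy $j$ weight at least $2^{-(W-j+1)}$.

Given $\xi^n$, put $x=\ln(2n/(m+1))$ and use the first copy with $x_j\ge x$. Its rounds without a switch cost at most $2ne^{-x_j}\le m+1$ in total. For $m\ge1$ we have $b\ge\ln k+m\ln(k-1)+m\ln((n-1)/m)$, and for $m=0$ we have $b=\ln k$. Hence
$$-\ln p(\xi^n)-b(\xi^n)\le(m+1)(x_j-x+2)+(W-j+1)\ln2.\tag{7}$$

For part 2, take $x_j=j\ln(2n)/W$. Then $x_j-x\le\ln(2n)/W$ and $W-j\le\ln(m+1)$, so (7) gives the claim.

For part 1, we may reduce $W$ to at most $\log_2\ln(2n)$. Take $x_j=r^j$ with $r=(\ln(2n))^{1/W}\ge2$. Then $x_j\le2rx$, and $j<W$ implies $m+1\ge\sqrt{2n}\ge W$. So the right side of (7) is $O(r\,b(\xi^n))$ for $m\ge1$, and $O(1)$ for $m=0$. ∎

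The lower bounds use only rates with $n\alpha\ge\sqrt n$. They therefore remain valid if the guarantee is relaxed by an additive $O(\sqrt n)$. In particular, the loss bound of the run-length model in [9] exceeds $b$ by $O(m\ln\ln n+\ln n)$, so every HMM that satisfies it has width $\Omega(\ln n/\ln\ln n)$.

## 7 Conclusion

We determined how many states an expert HMM needs to meet the standard loss bounds for tracking. For learning the switching rate with known sample size, the trade-off is exact to first order and is attained by a shifting grid. Not knowing the sample size increases the required width by an unbounded factor. Even a constant-factor approximation of the tuned tracking bound requires an HMM of superlinear size.

Two questions remain open. We do not know whether the condition $\sum_tW_t^{-2}<\infty$ in Theorem 7 is necessary. Theorem 2 suggests that it is, but a proof along our lines would need a quantitative version of Lemma 3. It would also be interesting to find the sharp constant for models with several parameters, such as elementwise mixtures of more than two experts.
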